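# Shallow Log-Concave Priors Are Asymptotically Bayes Optimal for Sparse Functional Means Exactly When Their Small-Ball Exponent Is Slowly Varying

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalized relative belief procedures correct for multiplicity by dilating a one-group prior. For means of fixed dimension, they are asymptotically Bayes optimal under sparsity (ABOS) for almost any prior shape, since only the prior density at the null matters in the limit. We ask what happens when each mean is a function, so that no such density exists. For log-concave priors on Hilbert space, we prove that the scale can be tuned to give the ABOS property if and only if the small-ball exponent of the prior is slowly varying. For a Gaussian process prior of smoothness $\alpha$, the best scale gives exactly the limiting risk of a Bayes oracle whose sample size is divided by $(1+2\alpha)^{1/(2\alpha)}$. A Brownian prior therefore wastes half of the replicates, even if its scale is chosen in hindsight. One half-Cauchy local scale removes the loss. The proofs use two dimension-free inequalities for log-concave priors, derived from Caffarelli's contraction theorem and from the solution of the slicing problem.

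## 1 Introduction

Many large testing problems attach a curve to each hypothesis, such as the time course of a genetic effect. When few effects are nonzero, a natural benchmark is the Bayes oracle of the two-groups model. Following Bogdan et al. (2011), a procedure is ABOS if the ratio of its Bayes risk to that of the oracle tends to one.

Liang et al. (2026) reached this benchmark with relative belief ratios under normal and uniform priors. Anonymous (2026) extended their result to generalized relative belief (GRB) procedures, which use the prior $\tau^{-k/2}h(\mu/\sqrt\tau)$ on $\mathbb R^k$. The density $h$ need only be bounded, and positive and continuous at zero. With signal proportion $p$ and a growing number of replicates, the choice $\tau\asymp p^{-2/k}$ is ABOS. The shape enters the limiting threshold only through $h(0)$.

For functional means there is no $h(0)$, and the prescription $p^{-2/k}$ is empty. The procedure itself is still well defined. *Which priors then remain expressive enough, and how much do the others lose?* Our contributions are as follows.

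1. We characterize the log-concave priors, symmetric or not, whose GRB procedures can be made ABOS. The condition is slow variation of the small-ball exponent (Theorem 3.8). When it holds, one empirical Bayes procedure is ABOS without knowledge of the sparsity or the signal distribution (Theorem 3.9).
2. We find the exact loss for Gaussian priors of finite smoothness. The lower bound covers every data-dependent scale $\tau\ge1$ (Theorem 4.1).
3. We show that one further level of hierarchy repairs every prior in the class (Theorem 4.2).

## 2 Related Work

**ABOS properties of one-group priors.** The closest work is Anonymous (2026). We use its procedure, its weighted loss and its regime of increasing sample size, which comes from Frommlet & Bogdan (2013). ABOS results for global-local priors are due to Ghosh & Chakrabarti (2017) for scalar means and Qin & Ghosh (2025) in fixed dimension. Ghosh & Chakrabarti (2026) study dependent tests. To our knowledge, the ABOS property has not been studied for infinite-dimensional means. Relative belief multiple testing goes back to Evans & Tomal (2018). That diffuse priors favor a point null is Lindley's (1957) paradox, and the exchange between prior scale and prior odds appears in Robert (1993).

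**Inference for functional means.** Berrendero et al. (2026) study a Bayesian test for a single mean function, and Zhang et al. (2026) develop empirical Bayes methods for many functional effects. Butucea & Stepanova (2017) treat minimax selection of functional components. Small-ball exponents govern posterior contraction rates (van der Vaart & van Zanten, 2008), where the prior should match the smoothness of the truth. Our criterion does not involve the smoothness of the signals.

## 3 The ABOS Property of Generalized Relative Belief Procedures in the Functional Normal Means Problem

### 3.1 Functional Model and Bayes Oracle

Identify a square-integrable function with its coefficient sequence in $\ell^2$. Each of $m$ functions is observed $n$ times in Gaussian white noise. The standardized sample means are

$$W_i=\sqrt n\,\mu_i+Z_i,\qquad \mu_i\overset{\text{i.i.d.}}{\sim}(1-p)\delta_{\{0\}}+pG,\qquad i=1,\dots,m,$$

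where the $Z_i$ are independent sequences of i.i.d. $N(0,1)$ variables and $G$ is a fixed distribution on $\ell^2\setminus\{0\}$. We test $H_{0i}:\mu_i=0$. Type I and type II errors cost $\delta_0$ and $\delta_A$, and losses add. Put

$$\delta=\delta_0/\delta_A,\qquad f=(1-p)/p,\qquad L=\log(1/p),\qquad \Psi(x)=G(\|\mu\|^2\le x).$$

Let $r$ denote the Bayes risk divided by $mp\delta_A$. If each test has error probabilities $t_1$ and $t_2$, then $r=\delta ft_1+t_2$. The Bayes oracle minimizes $r$ using $p$ and $G$. We usually suppress the dependence of $p,n,\delta,L$ on $m$.

**Assumption 3.1.** *As $m\to\infty$, $p\to0$, $2L/n\to C\in(0,\infty)$ and $\log\delta=o(L)$. The function $\Psi$ is continuous, and $\Psi(C)>0$.*

**Theorem 3.2.** *Under Assumption 3.1, the Bayes oracle satisfies $r\to\Psi(C)$.*

**Definition 3.3.** *A procedure is ABOS if its risk ratio to the Bayes oracle tends to one, that is, if $r\to\Psi(C)$.*

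### 3.2 Generalized Relative Belief Procedures

A distribution $H$ on $\ell^2$ is log-concave if $H(sA+(1-s)A')\ge H(A)^sH(A')^{1-s}$ for compact $A,A'$ and $0<s<1$.

**Definition 3.4** (Log-concave scale family). *Let $Y\sim H$, where $H$ is log-concave, $0\in\operatorname{supp}H$, and $\{cy:c>0,\ y\in\operatorname{supp}H\}$ is dense in $\ell^2$. For $\tau\ge1$, let $\pi_\tau$ be the law of $\sqrt\tau\,Y$. The small-ball exponent is*

$$\varphi(\varepsilon)=-\log\mathbb P(\|Y\|\le\varepsilon).$$

*It is slowly varying if $\varphi(2\varepsilon)/\varphi(\varepsilon)\to1$ as $\varepsilon\downarrow0$.*

The support conditions replace $h(0)>0$. The class contains nondegenerate centered Gaussian priors and series priors with Laplace or uniform coefficients. The scales in Anonymous (2026) diverge, and we likewise exclude collapsing priors. The lower limit $1$ can be changed to any positive constant by rescaling $H$.

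Let $P_u$ be the law of $\sqrt u\,Y+Z$, so that $P_0$ is the null law. Define

$$B_u(w)=\frac{dP_u}{dP_0}(w)=\mathbb E_Y\exp\{\sqrt u\langle w,Y\rangle-u\|Y\|^2/2\}.$$

**Proposition 3.5.** *For any $H$ whose support contains zero, the following limit holds in probability:*

$$\mathrm{RB}(\mu_i=0\mid W_i,\tau):=\lim_{\varepsilon\downarrow0}\frac{\pi_\tau(\|\mu_i\|\le\varepsilon\mid W_i)}{\pi_\tau(\|\mu_i\|\le\varepsilon)}=\frac1{B_{n\tau}(W_i)}.$$

The GRB procedure rejects when $\mathrm{RB}<1/\delta$, that is, when $B_{n\tau}(W_i)>\delta$. Write $r_m(\tau)$ for its normalized risk. We study it through three exponents:

$$J(u)=-\log\mathbb E_0\min(1,B_u),\qquad D(u)=-\mathbb E_0\log B_u,\qquad \Lambda(u)=-\log\mathbb E\,e^{-u\|Y\|^2/2}.$$

Informally, $J$ measures how rare false rejections are, while $D$ is the evidence that a signal must overcome. Optimality requires the two to agree. The third exponent links them to small balls.

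**Proposition 3.6.** *There is a universal constant $K$ such that, under Definition 3.4, for all $u>0$ and $0<b<1$,*

$$J(u)\ge(1-b)D(bu),\tag{1}$$

$$0\le D(u)-D(u/2)\le4\{D(u)-J(u)+\log2\},\tag{2}$$

$$D(u)\le\Lambda(u)\le1+\int_0^\infty e^{-s}D\big(2(1+K/s)u\big)\,ds.\tag{3}$$

Inequality (1) is an application of Borell's reverse hypercontractivity. The upper bounds in (2) and (3) are our main tools.

**Proposition 3.7.** *Under Definition 3.4, the following are equivalent:*

*(a) $\varphi$ is slowly varying at zero;*

*(b) $\Lambda$ is slowly varying at infinity;*

*(c) $D$ is slowly varying at infinity;*

*(d) $J(u)\sim D(u)$ as $u\to\infty$.*

*When they hold, $J\sim D\sim\Lambda$. Moreover, $\varphi(\varepsilon)\sim\Lambda(u)$ whenever $u\to\infty$ and $u\varepsilon^2\asymp\Lambda(u)$.*

### 3.3 Characterization of the ABOS Property

For $x\ge1$, define

$$\tau_m(x)=\min\{\tau\ge1:J(n\tau)\ge x+\log(8x)+|\log\delta|\}.\tag{4}$$

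This scale depends on neither $p$ nor $G$, except through the choice of $x$.

**Theorem 3.8.** *Suppose Assumption 3.1 and Definition 3.4 hold.*

*(i) If $\varphi$ is slowly varying, the GRB procedure with scale $\tau_m(L)$ is ABOS.*

*(ii) Suppose $\varphi$ is not slowly varying. If $L_{m+1}/L_m\to1$, $G$ is symmetric, and $\Psi(x)>\Psi(C)$ for all $x>C$, then*

$$\limsup_{m\to\infty}\ \inf_{\tau\ge1}r_m(\tau)>\Psi(C).$$

*Hence no sequence of scales is ABOS, even one that depends on $p$ and $G$.*

The conditions in (ii) hold when $p\propto m^{-\beta}$ and $G$ is centered Gaussian. In case (i), the proof shows that $\pi_\tau$ gives the unit ball probability $p^{1+o(1)}$. This is the counterpart of the rule $\tau\asymp p^{-2/k}$.

For examples, take $Y_j=\sqrt{\lambda_j}\,\xi_j$, where the $\xi_j$ are i.i.d. with a log-concave density that is positive near zero. Then $\Lambda(u)=\sum_j\Lambda_1(u\lambda_j)$, where $\Lambda_1(x)$ is $O(x)$ at zero and $\frac12\log x+O(1)$ at infinity. If $\lambda_j=\exp(-j^s)$ with $s>0$, then $\Lambda(u)\sim c(\log u)^{1+1/s}$ and the criterion holds. If $\lambda_j=j^{-1-2\alpha}$ with $\alpha>0$, then $\Lambda(u)\sim cu^{1/(1+2\alpha)}$ and it fails.

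For unknown $p$, we borrow the step-up idea of Benjamini & Hochberg (1995). For $j=1,\dots,\lceil\log m\rceil$, let $N_j$ be the number of rejections at scale $\tau_m(j)$. Set

$$\hat\jmath=\min\{j:N_j\ge me^{-j}\},\qquad \hat\tau_m=\tau_m(\hat\jmath),\tag{5}$$

with $\hat\jmath=\lceil\log m\rceil$ if the set is empty.

**Theorem 3.9.** *Suppose Assumption 3.1 and Definition 3.4 hold, $\varphi$ is slowly varying, and $mp\to\infty$. Then the empirical Bayes GRB procedure with scale $\hat\tau_m$ is ABOS.*

## 4 Generalized Relative Belief Procedures without Slow Variation

### 4.1 Gaussian Priors of Finite Smoothness

**Theorem 4.1.** *Suppose Assumption 3.1 holds and $mp\to\infty$. Let $H$ be centered Gaussian with positive, nonincreasing covariance eigenvalues $\lambda_j\sim cj^{-1-2\alpha}$, where $c,\alpha>0$. Put*

$$\kappa_\alpha=(1+2\alpha)^{1/(2\alpha)}.$$

*Every sequence of random scales $\tilde\tau_m\ge1$, even if it depends on the data and the true means, gives*

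$$\liminf_{m\to\infty}r_m(\tilde\tau_m)\ge\Psi(\kappa_\alpha C).$$

*Both $r_m(\tau_m(L))$ and $r_m(\hat\tau_m)$ converge to $\Psi(\kappa_\alpha C)$.*

By Theorem 3.2, this is the limiting risk of an oracle with $n/\kappa_\alpha$ replicates. Brownian motion has $\alpha=1/2$ and $\kappa_\alpha=2$. Integrated Brownian motion has $\alpha=3/2$ and $\kappa_\alpha=4^{1/3}$. The factor tends to $1$ as $\alpha\to\infty$ and to $e$ as $\alpha\downarrow0$. The loss occurs even when $H=G$.

### 4.2 Priors with One Local Scale

We take the half-Cauchy local scale from the horseshoe prior (Carvalho et al., 2010). Shin et al. (2020) use a related construction to shrink functions.

**Theorem 4.2.** *Suppose Assumption 3.1 holds. Let $\xi$ have any distribution allowed for $H$ in Definition 3.4, and let $\zeta$ be an independent standard half-Cauchy variable. The GRB procedure based on $Y=\zeta\xi$ with $\tau=p^{-2}\log(1/p)$ is ABOS.*

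This does not conflict with Theorem 3.8, since the law of $\zeta\xi$ is not log-concave.

## 5 Discussions

In fixed dimension, dilating a prior lowers the log Bayes factor by an essentially deterministic amount. Dilating a prior of finite smoothness also brings more noisy coordinates into the test. Their large deviations produce false rejections, so the scale must be raised further, and power is lost. Slow variation is the exact condition under which this effect is negligible. A shallow prior is therefore no longer always sufficient, although one local scale is.

We determine the size of the loss only for Gaussian priors with polynomial spectra. For other log-concave priors, the lower bound concerns deterministic scales and gives no explicit constant. Finding that constant for Laplace or uniform series priors remains open.

## A Organization and Notation

Appendix B states the results that we quote. Appendices C, D and E contain the proofs for Sections 3.1, 3.2 and 3.3, and Appendix F contains those for Section 4.

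We write $F_u=\log B_u$, $U(\mu,\eta)$ for the closed ball with center $\mu$ and radius $\eta$, and $w_{1:k}$ for the first $k$ coordinates of $w$. The variables $Z,Z'$ are independent standard Gaussian vectors or sequences. We use repeatedly that

$$D(u)=\mathrm{KL}(P_0\|P_u),\qquad e^{-J(u)}=1-\mathrm{TV}(P_0,P_u)=\min_A\{P_0(A)+P_u(A^c)\}.\tag{6}$$

## B Results from the Literature

**(B1)** (Borell, 1974.) A log-concave distribution on $\ell^2$ has $\mathbb E\|Y\|^2<\infty$. Marginals and convolutions of log-concave distributions are log-concave. A distribution on $\mathbb R^k$ not carried by a hyperplane is log-concave if and only if it has a log-concave density. Such a density is bounded.

**(B2)** (Borell, 1982.) For a positive function $g$ on $\mathbb R^k$ with $\mathbb Eg(Z)<\infty$, and $0<b<1$,

$$\log\mathbb E\,g(Z)^{1-b}\le(1-b)\,\mathbb E\log\mathbb E\big[g(\sqrt b\,Z+\sqrt{1-b}\,Z')\mid Z\big].$$

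**(B3)** (Caffarelli, 2000; see Kolesnikov, 2011, Theorem 2.2.) Let $e^{-V_1}$ and $e^{-V_2}$ be smooth probability densities on $\mathbb R^k$, with $\nabla^2V_1\le aI$ and $\nabla^2V_2\ge bI$, where $a,b>0$. The optimal transport map from the first to the second, which is the gradient of a convex function, is $\sqrt{a/b}$-Lipschitz.

**(B4)** (Klartag & Lehec, 2025, Theorem 1.2, in its form for densities.) There is a universal $K_0$ such that every log-concave probability density $g$ on $\mathbb R^d$ satisfies $\sup g\le K_0^d(\det\operatorname{Cov}g)^{-1/2}$.

**(B5)** (Kwapień, 1994.) If $g$ is convex on $\mathbb R^k$ and $g(Z)$ is integrable, then $\mathbb P\{g(Z)\le\mathbb Eg(Z)\}\ge1/2$.

## C Proofs for Section 3.1

**Lemma C.1.** *Under Assumption 3.1, uniformly over tests based on $W_i$ with $\delta ft_1\le2$, the signals with $\|\mu\|^2\le C$ contribute $\Psi(C)-o(1)$ to $t_2$.*

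*Proof.* Such a test has level at most $p^{1+o(1)}$. By the Neyman–Pearson lemma, its power at $\mu$ is at most $\Phi\{\sqrt n\|\mu\|-(1-o(1))\sqrt{2L}\}$, where $\Phi$ is the standard normal distribution function. This tends to zero if $\|\mu\|^2<C$. Apply dominated convergence. ∎

**Proof of Theorem 3.2.** The oracle tests each hypothesis using $W_i$ alone. It has $r\le1$, the risk of never rejecting. Lemma C.1 gives $\liminf r\ge\Psi(C)$.

For the upper bound, fix $k$ and $\eta>0$, and reject when $\|W_{i,1:k}\|^2>2(1+\eta)L$. Then $t_1=p^{1+\eta+o(1)}$, so $\delta ft_1\to0$. Also $\limsup t_2\le G\{\|\mu_{1:k}\|^2\le(1+\eta)C\}$. Let $k\to\infty$ and then $\eta\downarrow0$. ∎

## D Proofs for Section 3.2

### D.1 Proof of Proposition 3.5

By Bayes' formula, the ratio equals $M_\varepsilon/B_{n\tau}(W_i)$, where $M_\varepsilon$ is the likelihood ratio averaged over $\pi_\tau(\cdot\mid\|\mu\|\le\varepsilon)$. We have $\mathbb E_0M_\varepsilon=1$ and $\mathbb E_0M_\varepsilon^2\le e^{n\varepsilon^2}$. Thus $M_\varepsilon\to1$ in $P_0$-probability. The law of $W_i$ is absolutely continuous with respect to $P_0$, so the convergence also holds under that law. ∎

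### D.2 Basic Properties of the Exponents

**Lemma D.1.** *Suppose Definition 3.4 holds.*

*(a) If $Y$ is replaced by $Y_{1:k}$, then $F_u$ is smooth on $\mathbb R^k$ and $0\le\nabla^2F_u\le I$.*

*(b) As $k\to\infty$, these versions of $F_u$ converge $P_0$-almost surely to $F_u$. The corresponding $J,D,\Lambda$ increase to their values for $Y$.*

*(c) $J,D,\Lambda$ are nondecreasing, $J$ is continuous, and $D(u)\le\Lambda(u)=o(u)$.*

*(d) $J(u)/\log u\to\infty$.*

*Proof.* The support conditions and (B1) give $Y_{1:k}$ a bounded log-concave density.

(a) $F_u$ is a log-Laplace transform, so it is smooth and convex. Up to a constant, $F_u(w)-\|w\|^2/2$ is the log density of $P_u$, which is concave by (B1).

(b) The $k$-dimensional version of $B_u$ is $\mathbb E_0[B_u\mid w_{1:k}]$. It converges almost surely and in $L^1$. Total variation and relative entropy increase to their full values along a generating filtration. For $\Lambda$, use monotone convergence.

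(c) The kernel $w\mapsto\sqrt b\,w+\sqrt{1-b}\,Z'$ fixes $P_0$ and sends $P_u$ to $P_{bu}$. Data processing and (6) show that $J$ and $D$ are nondecreasing, as $\Lambda$ clearly is. Continuity of $J$ follows from $\mathrm{TV}(P_u,P_v)\le|\sqrt u-\sqrt v|\,\mathbb E\|Y\|$. In dimension $k$, Jensen's inequality gives $\mathbb EF_u(Z)\ge F_u(0)$, so $D\le\Lambda$, and (b) extends this to $\ell^2$. Splitting the expectation in $\Lambda$ at $\|Y\|=\varepsilon$ gives

$$\min\{\varphi(\varepsilon),u\varepsilon^2/2\}-\log2\le\Lambda(u)\le\varphi(\varepsilon)+u\varepsilon^2/2.\tag{7}$$

Since $\varphi$ is finite, $\Lambda(u)=o(u)$.

(d) In (6), take $A=\{\|w_{1:k}\|>u^{1/4}\}$. Under $P_u$, the density of $w_{1:k}$ is $O(u^{-k/2})$. Both $P_0(A)$ and $P_u(A^c)$ are therefore $O(u^{-k/4})$, and $k$ is arbitrary. ∎

### D.3 Proof of Proposition 3.6

The next lemma uses the transport computation of Cordero-Erausquin (2002).

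**Lemma D.2.** *Let $g$ be smooth on $\mathbb R^k$ with $0\le\nabla^2g\le I/2$. Then $\chi(a)=\log\mathbb E\exp\{a(g(Z)-\mathbb Eg(Z))\}$ satisfies $\chi(1)\le8\chi(1/2)$.*

*Proof.* Fix $0<a\le1$. Let $Q\propto e^{ag}P_0$ have Lebesgue density $e^{-V}$, so that $I/2\le\nabla^2V\le I$. Let $T$ be the optimal transport map from $P_0$ to $Q$. By (B3), applied in both directions, $T$ is bi-Lipschitz and the eigenvalues $s_j$ of $\nabla T$ lie in $[1,\sqrt2]$. Write $T=T(Z)$.

A change of variables and Gaussian integration by parts give

$$\mathrm{KL}(Q\|P_0)=\mathbb E\Big[\tfrac12\|T-Z\|^2+\sum_j(s_j-1-\log s_j)\Big].$$

The same change of variables gives $\mathrm{KL}(P_0\|Q)=\mathbb E[V(Z)-V(T)+\sum_j\log s_j]$. By strong convexity,

$$V(Z)-V(T)\ge\langle\nabla V(T),Z-T\rangle+\tfrac14\|Z-T\|^2.$$

Integration by parts under $Q$ shows that the inner product has mean $\mathbb E\sum_j(s_j^{-1}-1)$. Hence

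$$\mathrm{KL}(P_0\|Q)\ge\mathbb E\Big[\tfrac14\|T-Z\|^2+\sum_j(s_j^{-1}-1+\log s_j)\Big].$$

Comparing derivatives gives $s-1-\log s\le2(s^{-1}-1+\log s)$ on $[1,2]$. Thus $\mathrm{KL}(Q\|P_0)\le2\,\mathrm{KL}(P_0\|Q)$. These divergences equal $a\chi'(a)-\chi(a)$ and $\chi(a)$, respectively. So $\chi(a)/a^3$ is nonincreasing on $(0,1]$. ∎

By Lemma D.1(b), it suffices to prove (1)–(3) in $\mathbb R^k$. The lower bounds in (2) and (3) are in Lemma D.1(c). A Gaussian integral gives

$$\mathbb E\,B_u(\sqrt b\,z+\sqrt{1-b}\,Z')=B_{bu}(z).\tag{8}$$

**Proof of (1).** Combine $\min(1,B_u)\le B_u^{1-b}$, (B2) and (8).

**Proof of (2).** Apply Lemma D.2 to $g(z')=F_u((z+z')/\sqrt2)$, and call the resulting function $\chi_z$. By (8), $\mathbb E\chi_Z(1)=D(u)-D(u/2)$. By Jensen's inequality,

$$\mathbb E\chi_Z(1/2)\le\log\mathbb E_0\sqrt{B_u}+D(u)/2.$$

By Cauchy–Schwarz, $(\mathbb E_0\sqrt{B_u})^2\le\mathbb E_0\min(1,B_u)\,\mathbb E_0\max(1,B_u)\le2e^{-J(u)}$. This proves (2).

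**Proof of (3).** Put $\theta=\sqrt u\,Y$. For a positive semidefinite matrix $A$, let $\Lambda[A]=-\log\mathbb E\,e^{-\langle A\theta,\theta\rangle/2}$. This is nondecreasing in $A$.

Let $\Pi$ be an orthogonal projection of rank $N$, and let $c>0$. Apply the variational bound $\mathrm{KL}(P_0\|P)\ge\mathbb E_0g-\log\mathbb E_Pe^g$ with $g(w)=-\|\Pi w\|^2/2$. Since $\mathbb E_{P_{2cu}}e^g=2^{-N/2}e^{-\Lambda[c\Pi]}$,

$$D(2cu)\ge\Lambda[c\Pi]-N/2.\tag{9}$$

We choose the projection through the penalized problem

$$\Gamma(s)=\max_{0\le A\le I}\{\Lambda[A]-\tfrac s2\operatorname{tr}A\},\qquad s\ge0.$$

The function $\Gamma$ is convex, Lipschitz and bounded, with $\Gamma(0)=\Lambda(u)$. Fix a point $s>0$ of differentiability and a maximizer $A$. Let $\Pi$ project onto the range of $A$, and let $N$ be its rank. Then $-\Gamma'(s)=\frac12\operatorname{tr}A\le N/2$.

Let $\nu$ be the law of $\theta$ reweighted by $e^{-\langle A\theta,\theta\rangle/2}$ and normalized. It is log-concave. For a unit vector $v$ in the range of $A$, the matrix $A-tvv^\top$ is feasible for small $t>0$. Optimality therefore gives $\mathbb E_\nu\langle v,\theta\rangle^2\ge s$.

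Let $E$ consist of the vectors in the range of $A$ that are orthogonal to the mean of $\nu$. Its dimension $d$ is at least $N-1$. Under $\nu$, the projection $\Pi_E\theta$ has covariance at least $sI$ on $E$. We now use slicing as a small-ball estimate, in the spirit of Dafnis & Paouris (2010). With $K=2\pi e^2K_0^2$, (B4) gives

$$\mathbb E_\nu e^{-K\|\Pi_E\theta\|^2/(2s)}\le(K_0/\sqrt s)^d(2\pi s/K)^{d/2}=e^{-d}.$$

Consequently,

$$\Lambda[(1+K/s)\Pi]\ge\Lambda[A+(K/s)\Pi_E]\ge\Lambda[A]+N-1.$$

By (9),

$$1+D\big(2(1+K/s)u\big)\ge\Lambda[A]+N/2\ge\Gamma(s)-\Gamma'(s).$$

Multiply by $e^{-s}$ and integrate over $s>0$. The right side integrates to $\Gamma(0)=\Lambda(u)$. ∎

### D.4 Proof of Proposition 3.7

By (2), $J\le D+\log2$. With Lemma D.1, this shows that all three exponents diverge.

**(c) ⇔ (d).** Under (c), inequality (1) gives $\liminf J/D\ge1-b$ for every $b\in(0,1)$, which proves (d). Under (d), inequality (2) gives $D(u/2)\sim D(u)$. This is (c), since $D$ is monotone.

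**(b) ⇔ (c).** Put $c_s=2(1+K/s)$. A positive, nondecreasing, slowly varying function $S$ satisfies $S(cu)\le\sqrt{2c}\,S(u)$ for all $c\ge1$ once $u$ is large. This justifies dominated convergence in (3). Under (c), it yields $\Lambda\sim D$, and hence (b).

Under (b), bound $D(c_su)$ by $\Lambda(c_su)$ for $s<1$ and by $D(c_1u)$ for $s\ge1$. Then (3) gives

$$\Lambda(u)\le1+(1-e^{-1}+o(1))\Lambda(u)+e^{-1}D(c_1u).$$

Thus $D(c_1u)\ge(1-o(1))\Lambda(c_1u)$. So $D\sim\Lambda$, and (c) holds.

**(a) ⇔ (b).** This is a Tauberian argument of de Bruijn type (Bingham et al., 1989, Section 4.12). By log-concavity, $\varphi$ is convex and hence continuous. Also $\varphi(0+)=\infty$.

Assume (a), and choose $\varepsilon=\varepsilon_u\to0$ with $\varphi(\varepsilon)=u\varepsilon^2$. For fixed $\eta\in(0,1)$, (7) gives

$$\varphi(2\varepsilon)-\log2\le\Lambda(u)\le\Lambda(2u)\le\varphi(\eta\varepsilon)+\eta^2\varphi(\varepsilon).$$

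So $\limsup\Lambda(2u)/\Lambda(u)\le1+\eta^2$, which proves (b).

Assume (b), and let $u\to\infty$ with $u\varepsilon^2\asymp\Lambda(u)$. By (7),

$$\varphi(\varepsilon)\ge\Lambda(\eta u)-\eta u\varepsilon^2/2,\qquad \min\{\varphi(\varepsilon),Mu\varepsilon^2/2\}\le\Lambda(Mu)+\log2.$$

Taking $\eta$ small and $M$ large gives $\varphi(\varepsilon)\sim\Lambda(u)$, which is the last assertion of the proposition. Finally, as $\varepsilon\to0$ we can choose $u\to\infty$ with $\Lambda(u)=u\varepsilon^2$. Then $\varphi(\varepsilon)\sim\Lambda(u)\sim\varphi(2\varepsilon)$, which is (a). ∎

## E Proofs for Section 3.3

Assumption 3.1 holds throughout this appendix. Definition 3.4 holds except in Lemma E.1.

### E.1 Upper Bounds on the Risk

The first lemma is the usual prior-mass bound on a marginal likelihood (Ghosal et al., 2000, Lemma 8.1).

**Lemma E.1.** *Let $\pi^{(m)}$ be any priors with $-\log\pi^{(m)}(U(\mu,\eta))\le(1+o(1))L$ for each fixed $\mu$ and $\eta>0$. Then the power of the GRB test tends to one at every $\mu$ with $\|\mu\|^2>C$.*

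*Proof.* Choose $\eta$ with $\|\mu\|^2-\eta^2>C$. Let $\bar\mu$ be the mean of $\pi^{(m)}$ conditioned on $U(\mu,\eta)$. Restrict the integral defining the Bayes factor $B$ to this ball and apply Jensen's inequality:

$$\log B(\sqrt n\mu+Z)\ge\log\pi^{(m)}(U(\mu,\eta))+\tfrac n2(\|\mu\|^2-\eta^2)+\sqrt n\langle Z,\bar\mu\rangle.$$

The first two terms together eventually exceed a positive multiple of $L$. The last is $O_P(\sqrt L)$, and $\log\delta=o(L)$. ∎

By Lemma D.1, the minimum in (4) exists. Also $J(Mn)\le\Lambda(Mn)+\log2=o(L)$ for each fixed $M$. By continuity of $J$,

$$\tau_m(x_m)\to\infty\quad\text{and}\quad J(n\tau_m(x_m))\sim L\qquad\text{whenever }x_m=L+O(1).\tag{10}$$

**Lemma E.2.** *Let $C'>0$. Suppose that, for every sequence $x_m=L+O(1)$, the power at scale $\tau_m(x_m)$ tends to one at every $\mu$ with $\|\mu\|^2>C'$. Then $\limsup r_m(\tau_m(L))\le\Psi(C')$. If $mp\to\infty$, the same bound holds for $\hat\tau_m$.*

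*Proof.* Let $q(x)$ be the type I error probability at scale $\tau_m(x)$. Since $\min(1,\delta)P_0(B_u>\delta)\le e^{-J(u)}$, definition (4) gives

$$\max(1,\delta)\,q(x)\le e^{-x}/(8x).\tag{11}$$

At $x=L$, this yields $\delta ft_1\le1/(8L)$. Dominated convergence gives $\limsup t_2\le\Psi(C')$, which proves the first claim.

For $\hat\tau_m$, it suffices by exchangeability to consider $H_{01}$. Note that $\log m-L\to\infty$. Let $N_j'$ count the rejections among $W_2,\dots,W_m$ at scale $\tau_m(j)$. For $j<L-3$, (11) gives $\mathbb EN_j'\le m(e^{-j}/8+p)\le me^{-j}/4$. The binomial bound $\mathbb Ee^{N_j'}\le\exp\{(e-1)\mathbb EN_j'\}$ then gives

$$\mathbb P(N_j'\ge me^{-j}-1)\le e^{1-me^{-j}/2}\le8e\,(me^{-j})^{-2}.\tag{12}$$

If $\hat\jmath=j<L-3$, the event in (12) occurs. That event is independent of $(\mu_1,W_1)$. Hence

$$\delta t_1\le\sum_{j\ge L-3}\frac{e^{-j}}{8j}+\sum_{j<L-3}\frac{e^{j+1}}{m^2}=O\Big(\frac pL+\frac p{(mp)^2}\Big)=o(p).$$

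If $\Psi(C')=1$, the proof is complete. Otherwise, fix $M>0$ with $e^{-M}<\{1-\Psi(C')\}/2$, and put $j_1=\lceil L+M\rceil$. The binomial variable $N'_{j_1}$ has mean at least $mp\{1-\Psi(C')-o(1)\}$. It therefore exceeds $me^{-j_1}$ with probability tending to one. The probabilities in (12) sum to $O((mp)^{-2})$.

Thus $L-3\le\hat\jmath\le j_1$ on an event that is determined by $W_2,\dots,W_m$ and has probability tending to one. This range contains a bounded number of integers. By hypothesis, a signal with $\|\mu\|^2>C'$ is rejected at all the corresponding scales with probability tending to one. So $\limsup t_2\le\Psi(C')$. ∎

### E.2 Proofs of Theorems 3.8(i) and 3.9

Let $\tau=\tau_m(x_m)$ with $x_m=L+O(1)$. By (10) and Proposition 3.7, $\Lambda(n\tau)\sim L\asymp n$. The last assertion of that proposition gives $\varphi(a/\sqrt\tau)\sim L$ for every fixed $a>0$.

Fix $\mu$ and $\eta>0$. Choose $c>0$ and $y_0\in\operatorname{supp}H$ with $\|cy_0-\mu\|\le\eta/3$. Put $s=c/\sqrt\tau$, which tends to zero. For large $m$,

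$$(1-s)\,U\Big(0,\frac\eta{3\sqrt\tau}\Big)+s\,U\Big(y_0,\frac\eta{3c}\Big)\subset\tau^{-1/2}U(\mu,\eta).$$

Log-concavity extends to balls by inner regularity, and gives

$$-\log\pi_\tau(U(\mu,\eta))\le\varphi\Big(\frac\eta{3\sqrt\tau}\Big)+o(1)\sim L.$$

Now apply Lemma E.1, and then Lemma E.2 with $C'=C$. Theorem 3.2 supplies the matching lower bound. ∎

### E.3 A Lower Bound on False Rejections

**Lemma E.3.** *Fix $\eta\in(0,1)$. For all large $m$, every $u\ge n$ with $J(u)\le(1-\eta)L$ satisfies*

$$P_0(F_u>\log\delta+1)\ge2p^{1-\eta/2}.$$

*Proof.* Put $x=\log\delta+1$ and $S(t)=P_u(F_u\le t)$. In finite dimension, $S$ is log-concave, because $F_u$ is convex and $P_u$ is log-concave. This property of distribution functions passes to weak limits, so it holds in $\ell^2$ by Lemma D.1(b).

Take $z^2=2|x|+10=o(n)$. Since $Y_1$ has a bounded density and $u\ge n$,

$$S(x)\le e^xP_0(|w_1|>z)+P_u(|w_1|\le z)\le2e^{-5}+O(z/\sqrt n)\le\tfrac14$$

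for large $m$. On the other hand,

$$\mathbb E_{P_u}F_u^+\le\mathrm{KL}(P_u\|P_0)+1\le u\,\mathbb E\|Y\|^2/2+1.$$

By Markov's inequality, $S(y)\ge1/2$ at $y=u\,\mathbb E\|Y\|^2+2$. In particular, $y>x$. Concavity of $\log S$ on $[x,y+1]$ yields

$$S(x+1)-S(x)\ge\frac{\log2}{y+1-x}\,S(x),$$

and this is trivial if $S(x)=0$. The left side is at most $e^{x+1}P_0(F_u>x)$. By (6),

$$e^{-J(u)}\le P_0(F_u>x)+S(x)\le P_0(F_u>x)\{1+4e^x(y+1-x)\}.$$

Lemma D.1(d) gives $\log u=o(L)$, uniformly over the values of $u$ considered. The factor in braces is therefore $e^{o(L)}$, and $P_0(F_u>x)\ge p^{1-\eta+o(1)}$. ∎

### E.4 Proof of Theorem 3.8(ii)

By Proposition 3.7 and $J\le D+\log2$, we have $\limsup D/J>1$. Choose $\eta\in(0,1)$ and $v_k\to\infty$ with

$$D(v_k)\ge\frac{1+2\eta}{1-\eta}J(v_k).$$

Let $m_k$ be the least $m$ with $(1-\eta)L_m\ge J(v_k)$. Since $L_{m+1}/L_m\to1$, along $m=m_k$ we eventually have

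$$J(v_k)\le(1-\eta)L,\qquad D(v_k)\ge(1+\eta)L.$$

Consider any $u=n\tau\ge n$. If $u\le v_k$, Lemma E.3 gives $r_m(\tau)\ge\delta p^{-\eta/2}\to\infty$. If $\delta ft_1>2$, then $r_m(\tau)>2$. It remains to treat $u>v_k$ with $\delta ft_1\le2$.

In finite dimension, (B5) and Lemma D.1(a) give, for each fixed $\theta$,

$$\mathbb P\{F_u(Z)\le-D(u)\}\ge\tfrac12,\qquad F_u(Z+\theta)+F_u(Z-\theta)\le2F_u(Z)+\|\theta\|^2\quad\text{a.s.}$$

Both statements extend to $\ell^2$ by Lemma D.1(b), since the laws of $Z\pm\theta$ are equivalent to $P_0$.

Take $\theta=\sqrt n\mu$ with $\|\mu\|^2\le(1+\eta/2)C$. With probability at least $1/2$,

$$\min_\pm F_u(Z\pm\theta)\le-(1+\eta)L+\|\theta\|^2/2\le-(\eta/2-o(1))L<\log\delta.$$

The type II error probabilities at $\mu$ and $-\mu$ therefore sum to at least $1/2$. By symmetry of $G$ and Lemma C.1,

$$r_m(\tau)\ge\Psi(C)+\tfrac14\{\Psi((1+\eta/2)C)-\Psi(C)\}-o(1),$$

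uniformly in the remaining scales. The term in braces is positive. ∎

## F Proofs for Section 4

### F.1 Proof of Theorem 4.1

The white noise model does not depend on the choice of orthonormal basis, so we use the eigenbasis of $H$. Put $\gamma=1/(1+2\alpha)$ and $a_j=u\lambda_j/(1+u\lambda_j)$. Then $F_u=Q_u-\Lambda(u)$, where

$$Q_u(w)=\tfrac12\sum_ja_jw_j^2,\qquad \Lambda(u)=\tfrac12\sum_j\log(1+u\lambda_j)\sim c'u^\gamma$$

for some $c'>0$, by a Riemann sum approximation.

**The exponents.** Since $\Lambda$ is concave, $\mathbb EQ_u(Z)=u\Lambda'(u)\sim\gamma\Lambda(u)$. Hence $D\sim(1-\gamma)\Lambda$. For $0<b<1$, a Gaussian integral gives

$$\log\mathbb E_0B_u^{1-b}=b\Lambda(u)-\Lambda(bu)=(b-b^\gamma+o(1))\Lambda(u).\tag{13}$$

The function $b-b^\gamma$ is minimized at $b_*=\gamma^{1/(1-\gamma)}$, with value $-(1-\gamma)/\kappa_\alpha$.

Let $P^*\propto B_u^{1-b_*}P_0$. For small $|s|$, (13) shows that $\Lambda(u)^{-1}\log\mathbb E^*e^{sF_u}$ has a limit that is $O(s^2)$. Chernoff's bound then gives $F_u/\Lambda(u)\to0$ in $P^*$-probability. Now

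$$e^{-J(u)}=\mathbb E_0B_u^{1-b_*}\cdot\mathbb E^*\big[\min(1,B_u)B_u^{b_*-1}\big],$$

and the last integrand lies between $e^{-|F_u|}$ and $1$. Thus $J\sim(1-\gamma)\Lambda/\kappa_\alpha$, so

$$D(u)\sim\kappa_\alpha J(u).\tag{14}$$

**The statistic under a signal.** We have $\operatorname{Var}Q_u(Z)\le\mathbb EQ_u(Z)\le\Lambda(u)$. By Chebyshev's inequality and the Borel–Cantelli lemma, $Q_u(Z)/\Lambda(u)\to\gamma$ almost surely along each geometric sequence $u=q^k$, $q>1$. Both $Q_u$ and $\Lambda$ are monotone in $u$. Letting $q\downarrow1$ therefore gives $F_u(Z)/D(u)\to-1$ almost surely as $u\to\infty$.

Next,

$$F_u(Z+\sqrt n\mu)=F_u(Z)+\sqrt n\sum_ja_j\mu_jZ_j+\frac n2\sum_ja_j\mu_j^2.\tag{15}$$

The $a_j$ lie in $[0,1]$ and are nonincreasing in $j$. By Abel summation, for all $u$,

$$\Big|\sum_ja_j\mu_jZ_j\Big|\le\sup_k\Big|\sum_{j\le k}\mu_jZ_j\Big|<\infty\quad\text{a.s.}\tag{16}$$

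**Upper bound.** Let $u=n\tau_m(x_m)$ with $x_m=L+O(1)$. By (10) and (14), $D(u)\sim\kappa_\alpha L$. Each $a_j$ tends to one, so (15) divided by $L$ converges almost surely to $\|\mu\|^2/C-\kappa_\alpha$. Lemma E.2 applies with $C'=\kappa_\alpha C$.

**Lower bound.** Fix $\eta\in(0,1)$ and choose $v$ with $J(v)=(1-\eta)L$. Then $v\ge n$ for large $m$, and $\Lambda(v)=O(L)$. We bound the realized loss at all scales simultaneously.

Divide $[n,v]$ into $O(L)$ intervals, on each of which $\Lambda$ increases by at most one. On an interval with left endpoint $u_0$, we have $F_u\ge F_{u_0}-1$. By Lemma E.3, the number of true nulls with $F_{u_0}(W_i)>\log\delta+1$ is binomial with mean at least $mp^{1-\eta/2}$. By Chebyshev's inequality, it falls below half of this bound with probability $O(p^{\eta/2})$.

A union bound shows that, with probability tending to one, every $u\in[n,v]$ makes at least $mp^{1-\eta/2}/2$ false rejections. Its loss divided by $mp\delta_A$ is then at least $\delta p^{-\eta/2}/2$, which tends to infinity.

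For $u\ge v$, equations (14)–(16) give, almost surely,

$$\limsup_{m\to\infty}L^{-1}\sup_{u\ge v}F_u(Z+\sqrt n\mu)\le\|\mu\|^2/C-(1-\eta)\kappa_\alpha.$$

The number of signals missed at every $u\ge v$ is therefore binomial with mean at least $mp\{\Psi((1-\eta)\kappa_\alpha C)-o(1)\}$.

Since $mp\to\infty$, the two cases show that the smallest normalized loss over all $\tau\ge1$ is at least $\Psi((1-\eta)\kappa_\alpha C)-o_P(1)$. Losses are nonnegative, so $\liminf r_m(\tilde\tau_m)\ge\Psi((1-\eta)\kappa_\alpha C)$. Let $\eta\downarrow0$. ∎

### F.2 Proof of Theorem 4.2

Let $u=n\tau$ and $A=\{w_1^2+w_2^2>4L\}$, so that $P_0(A)=p^2$. Since $B_u=dP_u/dP_0$,

$$\delta P_0(B_u>\delta)\le\delta p^2+P_u(A^c).$$

The vector $\xi_{1:2}$ has a bounded density on $\mathbb R^2$, so $\mathbb E\|\xi_{1:2}\|^{-1}<\infty$. The density of $\zeta$ is also bounded. Therefore

$$P_u(A^c)\le p^2+\mathbb P\{\sqrt{n\tau}\,\zeta\|\xi_{1:2}\|\le4\sqrt L\}=p^2+O(\tau^{-1/2})=o(p).$$

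Hence $\delta ft_1\to0$.

For $\tau\ge1$, the density of $\sqrt\tau\,\zeta$ is at least $\tau^{-1/2}$ times that of $\zeta$. Thus

$$\pi_\tau(U(\mu,\eta))\ge\tau^{-1/2}\,\mathbb P\{\zeta\xi\in U(\mu,\eta)\}.$$

The last probability is positive, because the support of $\xi$ generates a dense cone. Since $\frac12\log\tau\sim L$, Lemma E.1 gives $\limsup t_2\le\Psi(C)$. Theorem 3.2 completes the proof. ∎
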